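# On the constant function in regularized Nyström subsampling for Radon–Nikodym differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of a Radon–Nikodym derivative are often analyzed in a space containing the constants, which is arranged by adding 1 to the kernel. We ask how well the constant itself can then be recovered. For the kernel "one plus Gaussian" and $\nu$ random centres in $\mathbb R^d$, the squared distance from the constant to the Nyström subspace is almost surely asymptotic to $2^{d/2}\Gamma(1+d/2)/\sqrt{d!\,\nu}$. This holds for every bandwidth, compact domain and bounded sampling density. We also show that the constant has only logarithmic smoothness. For the estimator of Myleiko and Solodky we deduce the exact, logarithmic error in the absence of covariate shift. We also find the critical subsample size for smooth derivatives, which exceeds the published one. A rank-one correction restores the power rate.

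*2020 Mathematics Subject Classification:* 65J20, 65D12, 41A05, 68Q32.

*Key words:* Nyström subsampling, Radon–Nikodym derivative, source condition, Gaussian kernel, interpolation at random points.

## 1 Introduction

Nyström subsampling makes kernel methods affordable on large data sets by restricting them to the span of a few kernel sections [13]. In domain adaptation with covariate shift it has two uses. One is the weighted regression [3, 10, 11]. The other is the estimation of the weights, that is, of the derivative $\beta=d\rho_T/d\rho_S$ of the target input distribution with respect to the source one [2, 10].

The second task is usually written as an equation $L_S\beta=L_T\mathbf 1$ in a reproducing kernel Hilbert space $\mathcal H_{\mathsf K}$, where $L_S$ and $L_T$ are the covariance operators [6]. This requires $\mathbf 1\in\mathcal H_{\mathsf K}$. The requirement is considered almost harmless, because any kernel $\mathsf G$ can be replaced by $1+\mathsf G$ [12].

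The estimator of Myleiko and Solodky [10] projects the constant onto the Nyström subspace as well. To control this step, the proof of [10, Theorem 4.1] takes $\mathbf 1$ to lie in the range of $L_T$, which would make it very easy to approximate. This leads to our question: *how well does a Nyström subspace approximate the constant that was added to the kernel, and what does the answer mean for the estimator?* The question also concerns the simplest adaptation problem, since $\beta=\mathbf 1$ when there is no shift.

We answer it for Gaussian $\mathsf G$ in every dimension. With $\nu$ random centres, elements of the range of $L_T$ are approximated with error at most $\exp(-c\nu^{1/d}\log\nu)$. The constant is approximated with error of exact order $\nu^{-1/4}$, and the leading coefficient depends only on $d$. The main tool is an estimate for multivariate polynomial interpolation at random points, when the number of points is close to the dimension of the polynomial space.

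Section 2 fixes the setting, and Section 3 treats interpolation at random centres. In Section 4 we find the approximation error and the smoothness of the constant. Section 5 contains the consequences for Radon–Nikodym differentiation and the corrected estimator.

## 2 Problem setting

Let $X\subset\mathbb R^d$ be compact, let $\rho_S$ be a probability measure on $X$ with a bounded Lebesgue density, and let
$$\mathsf K(x,x')=1+\exp\big(-|x-x'|^2/2\sigma^2\big).$$
The target measure is $d\rho_T=\beta\,d\rho_S$ with $\beta\in\mathcal H_{\mathsf K}$. After rescaling $X$ we take $\sigma=1$, and we fix a cube $Q\supset X$ centred at the origin.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in $\mathcal H_{\mathsf K}$, add the subscript $S$ in $L_{2,\rho_S}$, and denote the supremum norm on $Q$ by $\|\cdot\|_Q$. Constants $C$ may change from line to line. They never depend on degrees, sample sizes or the regularization parameter.

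If $J:\mathcal H_{\mathsf K}\to L_{2,\rho_S}$ is the inclusion, then $L_S=J^*J$ and $L_Tu=J^*(\beta u)$. Let $\hat L_S$ and $\hat L_T$ be the empirical covariance operators of $N$ source and $M$ target inputs. A variance computation in the Hilbert–Schmidt norm gives
$$\|L_S-\hat L_S\|+\|L_T-\hat L_T\|=O_P(N^{-1/2}+M^{-1/2}).\tag{2.1}$$

The centres $z_1,z_2,\dots$ are i.i.d. from any distribution on $X$ with a bounded density. They need not be independent of the data, so uniform subsampling of either sample is covered. Let $P_\nu$ be the orthogonal projector onto the span of $\mathsf K(\cdot,z_j)$, $j\le\nu$, and put
$$\Delta_{S,\nu}=\|L_S^{1/2}(I-P_\nu)\|,\qquad \Delta_{T,\nu}=\|L_T^{1/2}(I-P_\nu)\|.$$
The estimator [10, (4.4)] is
$$\tilde\beta=g_\alpha(P_\nu\hat L_SP_\nu)\,P_\nu\hat L_TP_\nu\mathbf 1,\qquad g_\alpha(t)=\frac1{\alpha+t}+\frac{\alpha}{(\alpha+t)^2}.\tag{2.2}$$

Our results are expressed through
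$$p_\nu=(d!\,\nu)^{1/d},\qquad \delta_\nu=p_\nu^{-p_\nu/2},\qquad p(t)=\frac{\log(1/t)}{\log\log(1/t)},\qquad c_d=2^{d/2}\,\Gamma(1+d/2).$$
The space $\Pi_s$ of real polynomials of degree at most $s$ has dimension $\binom{s+d}{d}\sim s^d/d!$. Thus $p_\nu$ is the degree that corresponds to $\nu$ points. Note also that
$$C^ss^{-s/2}=t^{b/2+o(1)}\quad\text{if } t\to0,\ s\sim b\,p(t),\ 0<b<\infty.\tag{2.3}$$

**Polynomials.** Let $[q]_{x_0}$ be the Euclidean norm of the Taylor coefficients of $q$ at $x_0\in Q$, and let $[q]=[q]_0$. On $\Pi_s$, $s\ge1$, the following norms are equivalent up to factors $C^s$: $[q]_{x_0}$, $\|q\|_Q$, $\|q\|_{C^2(Q)}$, and the supremum norm on a real or complex ball of fixed radius about $x_0$.

We use the Remez inequality of Brudnyi and Ganzburg [1]. For a convex body $V\subset\mathbb R^d$ and $0\ne q\in\Pi_s$ it gives
$$\operatorname{vol}\{x\in V:|q(x)|\le t^s\sup_V|q|\}\le4dt\operatorname{vol}V,\qquad t>0.\tag{2.4}$$
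Let $\rho$ be a fixed nonzero measure on $X$ with a bounded density. Taking $t$ to be a small constant in (2.4), we obtain for $q,q_1\in\Pi_s$
$$\|q\|_Q\le C^s\|q\|_{L_{2,\rho}},\qquad \|q\|_Q\|q_1\|_Q\le C^s\|qq_1\|_Q.\tag{2.5}$$

**The space $\mathcal H_{\mathsf K}$.** Put $W(x)=e^{-|x|^2/2}$, and let $T_s$ denote the Taylor polynomial of degree $s$ at the origin. The Gaussian space $\mathcal H_{\mathsf G}$ consists of the functions $W\sum_\gamma a_\gamma x^\gamma$ with finite squared norm $\sum_\gamma\gamma!\,a_\gamma^2$ [14]. They are entire, and they are determined by their values on $X$. In particular,
$$\|Wq\|\le s^{s/2}[q],\qquad q\in\Pi_s.\tag{2.6}$$

Consider the truncated constant $\mathbf 1_s=W\,T_s(1/W)$. Since $\sum_j\binom{2j}{j}4^{-j}t^j=(1-t)^{-1/2}$,
$$\|\mathbf 1_s\|^2=\sum_{|\gamma|\le s/2}\prod_{i=1}^d\binom{2\gamma_i}{\gamma_i}4^{-\gamma_i}=\binom{\lfloor s/2\rfloor+d/2}{\lfloor s/2\rfloor}\sim\frac{s^{d/2}}{c_d}.\tag{2.7}$$
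This recovers the fact that $\mathbf 1\notin\mathcal H_{\mathsf G}$ [14]. Hence $\mathcal H_{\mathsf K}$ is the orthogonal sum $\mathbb R\mathbf 1\oplus\mathcal H_{\mathsf G}$, and $\|\mathbf 1\|=1$.

Let $H$ be entire with $|H(z)|\le Ae^{2|z|^2}$ on $\mathbb C^d$. Cauchy's estimate for $t\mapsto H(tz)$ on $|t|=\sqrt j$ bounds the homogeneous part of degree $j$ by $Ae^{2j|z|^2}j^{-j/2}$. Summing over $j>s$ on a complex neighbourhood of $Q$, we get
$$\|H-T_sH\|_{C^2(Q)}\le A\,C^ss^{-s/2}.\tag{2.8}$$
Every orthonormal system $(u_i)$ in $\mathcal H_{\mathsf K}$ satisfies $\sum_i|u_i(z)|^2\le2e^{2|z|^2}$. Therefore (2.8) applies to $u$ and $u/W$ with $A=2\|u\|$. It also applies to products of two elements of $\mathcal H_{\mathsf K}$ and to $\sum_iu_i^2$.

## 3 Accuracy and Stability of Interpolation at Random Centres

The function $P_\nu u$ is the interpolant of $u$ at the centres with the least norm. We show that its error and its instability are governed by the same number $\delta_\nu$.

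**Theorem 3.1.** *Almost surely, as $\nu\to\infty$ and uniformly in $u\in\mathcal H_{\mathsf K}$,*
$$\|(I-P_\nu)u\|_Q\le\delta_\nu^{1+o(1)}\|u\|,\tag{3.1}$$
$$\|P_\nu u\|\le\delta_\nu^{-1+o(1)}\max_{j\le\nu}|u(z_j)|.\tag{3.2}$$
*Moreover, both $\Delta_{S,\nu}$ and $\Delta_{T,\nu}$ equal $\delta_\nu^{1+o(1)}$.*

The proof rests on three lemmas. In the first two, $\Pi_s$ carries the Euclidean norm $[\cdot]_{x_0}$, and the constants do not depend on $x_0\in Q$ or on the subspaces.

**Lemma 3.2.** *Let $V\subset\Pi_s$ be a deterministic subspace and $1\le n\le\dim V$. Define $\mathcal S:V\to\mathbb R^n$ by $\mathcal Sq=(q(z_j))_{j\le n}$. With probability at least $1-e^{-n}$, for every $\tau>0$ at most $C_0n/\tau$ of the $n$ singular values of $\mathcal S$ are smaller than $e^{-\tau s}$.*

*Proof.* The product of the singular values equals $h_1\cdots h_n$, where $h_j$ is the distance from the $j$th evaluation functional to the span of the preceding ones:
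$$h_j=\max\{|q(z_j)|:\ q\in V,\ [q]_{x_0}=1,\ q(z_1)=\dots=q(z_{j-1})=0\}.$$
Condition on $z_1,\dots,z_{j-1}$ and fix one admissible $q$. By (2.4), the conditional probability that $h_j^{1/s}\le t$ is at most $Ct$. Hence the conditional expectation of $h_j^{-1/(2s)}$ is at most $C$. Markov's inequality now gives $h_1\cdots h_n\ge(eC)^{-2sn}$ with probability at least $1-e^{-n}$.

All singular values $\sigma_j$ are at most $C_1^s$ for some $C_1\ge1$. On the above event, $\sum_j\log(C_1^s/\sigma_j)\le C_0sn$. The terms are nonnegative, and each $\sigma_j<e^{-\tau s}$ contributes at least $\tau s$. □

**Lemma 3.3.** *Let $U\subset\Pi_s$ be a deterministic subspace with orthogonal projector $\pi_U$, and suppose that $0<\kappa n\le\dim U\le\dim\Pi_s-n$. With probability at least $1-e^{-n}$ there is $q\in\Pi_s$ such that*
$$q(z_1)=\dots=q(z_n)=0,\qquad[\pi_Uq]_{x_0}=1,\qquad[q]_{x_0}\le C_\kappa^s.$$

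*Proof.* Apply Lemma 3.2 to $V=U^\perp$ with $\tau=2C_0/\kappa$. Fewer than $\dim U$ singular values are below $e^{-\tau s}$. So there is a unit vector $q_1\in U$ whose vector of values at the centres is orthogonal to the corresponding left singular vectors. Some $q_2\in V$ with $[q_2]_{x_0}\le e^{\tau s}C^s$ then has the same values. Take $q=q_1-q_2$. □

**Lemma 3.4.** *Fix $\varepsilon\in(0,1)$ and write $p=p_\nu$. Almost surely, the following holds for all large $\nu$.*

*(a) If $k=\lfloor(1-\varepsilon)p\rfloor$ and $q\in\Pi_k$, then $\|q\|_Q\le C_\varepsilon^{p}\max_{j\le\nu}|q(z_j)|$.*

*(b) If $s=\lceil(1+\varepsilon)p\rceil$, then for each $j\le\nu$ there is $\ell_j\in\Pi_s$ that equals $1$ at $z_j$, vanishes at the other $\nu-1$ centres, and satisfies $[\ell_j]\le p^{\varepsilon p}$.*

*Proof.* (a) Put $l=\lfloor\varepsilon p/2\rfloor$ and $n=\dim\Pi_{k+l}$. There is $\kappa=\kappa(\varepsilon)>0$ such that, for large $\nu$, we have $\kappa\nu\le n\le\nu$ and $\dim\Pi_l\ge\kappa n$. Apply Lemma 3.2 to $V=\Pi_{k+l}$ with $\tau=2C_0/\kappa$.

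For any $0\neq q\in\Pi_k$, the space $q\Pi_l$ has dimension at least $\kappa n$. It therefore contains some $qq_1\ne0$ orthogonal to all right singular vectors with singular value below $e^{-\tau(k+l)}$. By (2.5),
$$\sqrt n\,\|q_1\|_Q\max_{j\le\nu}|q(z_j)|\ge|\mathcal S(qq_1)|\ge e^{-\tau(k+l)}[qq_1]\ge C_\varepsilon^{-p}\|q\|_Q\|q_1\|_Q.$$
The failure probabilities $e^{-n}$ are summable in $\nu$, so the Borel–Cantelli lemma gives (a).

(b) Choose $\theta>0$ with $\theta^d<1-(1+\varepsilon)^{-d}$ and $13d\theta(1+\varepsilon)\le\varepsilon$. Fix $j$ and $x_0\in Q$. For large $\nu$, Lemma 3.3 applies to $U=\Pi_{\lfloor\theta s\rfloor}$, $\kappa=\theta^d$ and the $\nu-1$ centres other than $z_j$. Let $q$ be the resulting polynomial. We show that near $x_0$ its small values behave like those of a polynomial of degree $4\theta s$.

Let $B$ be the closed ball of radius $\eta\le1/16$ about $x_0$, and let $y$ maximize $|q|$ on $B$. The coefficient norm of $q(x_0+\eta\,\cdot)$ is at least $\eta^{\theta s}$. Hence, with $C_2$ independent of $\eta$,
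$$|q(y)|\ge C_2^{-s}\eta^{\theta s},\qquad |q(z)|\le C_2^s\quad(z\in\mathbb C^d,\ |z-y|\le1).$$
Fix $\eta$ so small that $\eta^{-\theta}\ge C_2^2$.

For a real unit vector $\xi$, write
$$q(y+t\xi)/q(y)=\prod_i(1-t/\zeta_i).$$
This polynomial is bounded by $\eta^{-2\theta s}$ on the unit disc. By Jensen's formula, the number $m$ of its zeros with $|\zeta_i|\le4\eta$ satisfies
$$m\le2\theta s\,\frac{\log(1/\eta)}{\log(1/(4\eta))}\le4\theta s.$$
For $0\le t\le2\eta$, each factor with $|\zeta_i|>4\eta$ has modulus at least $1/2$. The other $m$ factors form a real polynomial equal to $1$ at $t=0$. By (2.4) in dimension one, its modulus is at least $\nu^{-3m}$ outside a subset of $[0,2\eta]$ of length at most $8\eta\nu^{-3}$. Integrating in polar coordinates about $y$, we find that
$$|q(x)|\ge2^{-s}\nu^{-12\theta s}|q(y)|\tag{3.3}$$
on $B$ outside a set of volume at most $C\nu^{-3}$.

Cover $Q$ by a fixed finite number of such balls. Their polynomials depend only on the centres other than $z_j$. Thus, except with probability $C(\nu^{-3}+e^{-\nu})$, inequality (3.3) holds at $x=z_j$ for the polynomial of a ball containing $z_j$. Then $\ell_j=q/q(z_j)$ satisfies
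$$[\ell_j]\le C^s\nu^{12\theta s}\le C^sp^{12d\theta s}\le p^{\varepsilon p}$$
for large $\nu$. The failure probabilities remain summable after a union bound over $j$. □

*Proof of Theorem 3.1.* Take $k$ and $s$ from Lemma 3.4. The function $v=(I-P_\nu)u$ vanishes at the centres. By (2.8), $|T_kv(z_j)|\le C^kk^{-k/2}\|u\|$. Lemma 3.4(a) and (2.8) then give $\|v\|_Q\le C_\varepsilon^pk^{-k/2}\|u\|$.

The function $\sum_ju(z_j)W\ell_j/W(z_j)$ interpolates $u$. By (2.6), its norm is at most $C\nu s^{s/2}p^{\varepsilon p}\max_j|u(z_j)|$. Letting $\varepsilon\to0$ along a sequence proves (3.1) and (3.2).

The upper bounds for $\Delta_{S,\nu}$ and $\Delta_{T,\nu}$ follow from (3.1). For the lower bounds, note that $\dim\Pi_{\lceil p\rceil}>\nu$, so some nonzero $q\in\Pi_{\lceil p\rceil}$ vanishes at all centres. Then $P_\nu(Wq)=0$, and (2.5), (2.6) finish the proof. □

**Remark 3.1.** Bounds of the type (3.1), with an unspecified constant in the exponent, are classical in terms of the fill distance [16]. The link between Gaussian and polynomial interpolation is known for fixed points and growing bandwidth [5]. At fixed bandwidth it is used on intervals and product grids in [8]. Writing a random determinant as a product of distances is a standard device [15], as is the combination of Jensen's formula with a Remez inequality. The new ingredient is Lemma 3.4. A direct use of (2.4) with a union bound gives only $[\ell_j]\le p^{Cp}$, which would lose the sharp constants below.

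**Remark 3.2.** Theorem 3.1 also determines the least eigenvalue of the matrix $(\mathsf K(z_i,z_j))_{i,j\le\nu}$: almost surely, $\log\lambda_{\min}\sim-p_\nu\log p_\nu$. The lower bound is (3.2). The upper bound follows from (3.1) and the inequality $\lambda_{\min}\le\|(I-P_{\nu-1})\mathsf K(\cdot,z_\nu)\|^2$.

## 4 Approximation of the Constant Function

Let $E_t$ be the spectral projector of $L_S$ for the interval $[0,t]$, and let $F(t)=\|E_t\mathbf 1\|^2$.

**Theorem 4.1.** *Almost surely, as $\nu\to\infty$,*
$$\|(I-P_\nu)\mathbf 1\|^2\sim\frac{2^{d/2}\,\Gamma(1+d/2)}{\sqrt{d!\,\nu}},\qquad\|(I-P_\nu)\mathbf 1\|_S=\delta_\nu^{1+o(1)}.\tag{4.1}$$
*Moreover, as $t\to0$,*
$$F(t)\sim c_d\left(\frac{\log\log(1/t)}{\log(1/t)}\right)^{d/2}.\tag{4.2}$$

Both assertions are cases of one deterministic statement.

**Lemma 4.2.** *Let $p\to\infty$ and $\delta=p^{-p/2}$. Suppose that orthogonal projectors $P$, depending on $p$, satisfy*
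$$\|(I-P)u\|_S\le\delta^{1+o(1)}\|u\|,\qquad\|Pu\|\le\delta^{-1+o(1)}\|u\|_Q$$
*uniformly in $u$. Then $e=(I-P)\mathbf 1$ satisfies $\|e\|^2\sim c_dp^{-d/2}$ and $\|e\|_S=\delta^{1+o(1)}$.*

*Proof.* Fix $\varepsilon\in(0,1)$. For the lower bound, take $s=\lceil(1+\varepsilon)p\rceil$ and $u=\mathbf 1-\mathbf 1_s$. By (2.8), $\|u\|_Q\le\delta^{1+\varepsilon+o(1)}$, so $\|Pu\|\to0$. Therefore
$$1=\langle u,\mathbf 1\rangle=\langle u,e\rangle+\langle Pu,\mathbf 1\rangle\le(1+\|\mathbf 1_s\|^2)^{1/2}\|e\|+o(1).$$
Using (2.7) and letting $\varepsilon\to0$, we get $\|e\|^2\ge(1-o(1))c_dp^{-d/2}$.

For the upper bound we prove the implication
$$\|u\|=1,\quad\|u\|_S\le\delta^{1+o(1)}\quad\Longrightarrow\quad\langle u,\mathbf 1\rangle^2\le(1+o(1))\,c_dp^{-d/2}.\tag{4.3}$$
Write $u=\langle u,\mathbf 1\rangle\mathbf 1+u_0$ with $u_0\in\mathcal H_{\mathsf G}$. Now take $s=\lfloor p\rfloor$ and $k=\lfloor(1-\varepsilon)p\rfloor$. By (2.5) and (2.8),
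$$[T_k(u/W)]\le[T_s(u/W)]\le C^s\big(\|u\|_S+s^{-s/2}\big)\le\delta^{1+o(1)}.$$
Hence $\|WT_k(u/W)\|\le\delta^{\varepsilon+o(1)}\to0$ by (2.6). On the other hand,
$$WT_k(u/W)=\langle u,\mathbf 1\rangle\mathbf 1_k+WT_k(u_0/W).$$
The last term is an orthogonal projection of $u_0$, so its norm is at most $1$. Thus $|\langle u,\mathbf 1\rangle|\,\|\mathbf 1_k\|\le1+o(1)$. Together with (2.7) and $\varepsilon\to0$, this proves (4.3).

The vector $u=e/\|e\|$ satisfies the premise of (4.3), and $\langle u,\mathbf 1\rangle=\|e\|$. So $\|e\|^2\sim c_dp^{-d/2}$.

Finally, $\|e\|_S\le\delta^{1+o(1)}$ by assumption. Suppose that $\|e\|_S\le\delta^{1+\varepsilon}$ along a subsequence. Since $\|e\|=\delta^{o(1)}$, we could apply (4.3) to $e/\|e\|$ with $(1+\varepsilon)p$ in place of $p$. This contradicts the lower bound. □

*Proof of Theorem 4.1.* By Theorem 3.1, Lemma 4.2 applies to $P=P_\nu$ with $p=p_\nu$, which gives (4.1). For (4.2), take $P=I-E_t$ and $p=p(t)$. The hypotheses follow from (2.3) and the inequalities $\|E_tu\|_S\le\sqrt t\,\|u\|$ and $\|(I-E_t)u\|\le t^{-1/2}\|u\|_S$. □

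**Corollary 4.3.** *Let $\varphi(t)=\log^{-\tau}(4/t)$, $\tau>0$. Then $\mathbf 1\in\operatorname{Range}\varphi(L_S)$ if and only if $\tau<d/4$, and the same is true for $L_T$. In particular, $\mathbf 1$ is not in the range of any positive power of these operators.*

*Among the derivatives $\beta_h=(1-h)\mathbf 1+h\beta$ of the mixtures $(1-h)\rho_S+h\rho_T$, $0\le h\le1$, at most one belongs to $\bigcup_{r>0}\operatorname{Range}L_S^r$.*

*Proof.* If $\mathbf 1=\varphi(L_S)\mu$, then $F(t)\le\varphi(t)^2\|\mu\|^2$, and (4.2) forces $\tau<d/4$. For such $\tau$, integration by parts and (4.2) give $\int\varphi^{-2}dF<\infty$, which is the converse. The measure $\rho_T$ also has a bounded density, so the argument covers $L_T$. The last claim follows from $h'\beta_h-h\beta_{h'}=(h'-h)\mathbf 1$. □

**Remark 4.1.** Every element satisfies some source condition [9], and the bounds of [6, 12] allow logarithmic index functions. Corollary 4.3 identifies which of these apply when there is no shift.

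**Remark 4.2.** Let $m_\nu$ be the sum of the entries of the inverse Gaussian kernel matrix at the centres. The Sherman–Morrison formula gives $\|(I-P_\nu)\mathbf 1\|^2=1/(1+m_\nu)$. Here $1/m_\nu$ is the variance of the best linear unbiased estimator of the mean of a field with Gaussian covariance.

For $d=1$, with derivatives at one point in place of the centres, this quantity was studied in [4, 17], and its square-root growth is the case $d=1$ of (2.7). Xu and Stein [17] also conjectured growth rates for monomial data on uniform grids; see [7]. We know of no earlier asymptotic formula for scattered centres in dimension $d\ge2$. There the positions of the centres do matter. If they all lie on a sphere $|x|=R$, then $\mathbf 1-e^{R^2/2}W$ vanishes at them, and $\|(I-P_\nu)\mathbf 1\|^2\ge1/(1+e^{R^2})$ for every $\nu$.

## 5 Main Result

We return to the estimator (2.2) and assume that
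$$\beta=a\mathbf 1+L_S^r\mu,\qquad a\in\mathbb R,\quad\mu\in\mathcal H_{\mathsf K},\quad\tfrac12\le r\le1.\tag{5.1}$$
For $a=0$ this is the source condition of [10] with $\varphi(t)=t^r$. Allowing $a\neq0$ adds the case of no shift and all mixtures of such a target with the source. By Corollary 4.3, $\beta$ determines $a$.

We choose $\alpha$ as in [10] and measure the subsample size by a parameter $b$:
$$\alpha^{1+r}=N^{-1/2}+M^{-1/2},\qquad p_\nu/p(\alpha)\to b\in(1,\infty]\qquad(M,N\to\infty).\tag{5.2}$$
For finite $b$ this means $\nu\sim(b\,p(\alpha))^d/d!$. Theorem 3.1 and (2.3) then give
$$\Delta_{S,\nu},\ \Delta_{T,\nu}=\alpha^{b/2+o_P(1)}.\tag{5.3}$$
For $b=\infty$, both quantities are $o_P(\alpha^\tau)$ for every $\tau$.

We also introduce the corrected estimator
$$\beta^\sharp=\tilde\beta+\frac{\langle w,\tilde\beta\rangle}{\langle w,\mathbf 1-w\rangle}\,w,\qquad w=\alpha^2(P_\nu\hat L_SP_\nu+\alpha I)^{-2}\mathbf 1.$$
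The function $\mathbf 1-w$ is the output of (2.2) when the source sample is used in both roles. So the correction costs one more run of the same algorithm, and it requires no knowledge of $a$.

**Theorem 5.1.** *Assume (5.1) and (5.2).*

*(a) If $a\ne0$, and in particular if $\rho_T=\rho_S$, then*
$$\|\beta-\tilde\beta\|^2=(1+o_P(1))\,a^2c_d\left(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\right)^{d/2}.$$

*(b) If $a=0$ and $b>2r+1$, then $\|\beta-\tilde\beta\|=O_P(\alpha^r)$.*

*(c) If $a=0$, $b<2r+1$ and $d\ge2$, then*
$$\|\beta-\tilde\beta\|=\alpha^{(b-1)/2+o_P(1)}.$$
*For $d=1$ the same holds for the larger of the two errors obtained with $\nu-1$ and with $\nu$ centres.*

*(d) If $b>2r+1$, then $\|\beta-\beta^\sharp\|=O_P(\alpha^{r-\varepsilon})$ for every $a$ and every $\varepsilon>0$.*

Write $P=P_\nu$, $B=JP$, $\Delta=\Delta_{S,\nu}=\|J-B\|$ and $e=(I-P)\mathbf 1$. The error caused by projecting the constant is
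$$\omega=g_\alpha(B^*B)B^*(\beta e).$$
Since $\|g_\alpha(B^*B)B^*\|\le\alpha^{-1/2}$ and $\|\beta e\|_S\le C\Delta$, we have $\|\omega\|\le C\Delta/\sqrt\alpha$. The next lemma shows that this bound has the right exponent.

**Lemma 5.2.** *If $1<b<\infty$ and $d\ge2$, then $\|\omega\|=\alpha^{(b-1)/2+o_P(1)}$. For $d=1$ this holds for the larger of the values corresponding to $\nu-1$ and $\nu$.*

*Proof.* Only the lower bound remains to be shown. Fix $0<\varepsilon<\min\{1,b-1\}/4$ and put $k=\lfloor p(\alpha)\rfloor$, so that $C^k=\alpha^{o(1)}$. Estimates involving the centres are meant with probability tending to one.

Let $E$ be the spectral projector of $JJ^*$ for the interval $[\alpha^{1+2\varepsilon},\alpha^{1-2\varepsilon}]$. In Steps 1–3 we prove that
$$\|E(\beta e)\|_S\ge\alpha^{b/2+\varepsilon+o(1)}.\tag{5.4}$$

*Step 1: a deterministic estimate.* Let $s=\lceil(b+\varepsilon)k\rceil$, and define $\Phi:\Pi_s\to L_{2,\rho_S}$ by $\Phi q=E(\beta Wq)$. We claim that, for some $c>0$, the map $\Phi$ has at least $ck^d$ singular values of size at least $C^{-k}$.

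By (2.8), $J$ is within $\alpha^{(1-\varepsilon)/2+o(1)}$ of an operator of rank at most $\dim\Pi_{\lfloor(1-\varepsilon)k\rfloor}$. So $JJ^*$ has at most that many eigenvalues above $\alpha^{1-2\varepsilon}$. The polynomials $q\in\Pi_k$ for which $\beta Wq$ is orthogonal to the corresponding eigenfunctions form a space of dimension at least $ck^d$.

Take such a $q$ with $[q]=1$, and put $u=Wq\,T_{\lfloor\varepsilon k\rfloor}\beta$. By (2.6) and (2.8),
$$\|u\|\le\alpha^{-(1+\varepsilon)/2+o(1)},\qquad\|\beta Wq-u\|_Q\le\alpha^{\varepsilon/2+o(1)}.$$
The spectral component of $\beta Wq$ below $\alpha^{1+2\varepsilon}$ therefore has norm at most
$$\alpha^{1/2+\varepsilon}\|u\|+\|\beta Wq-u\|_Q\le\alpha^{\varepsilon/2+o(1)}.$$
But $\|\beta Wq\|_S\ge C^{-k}$ by (2.5). This proves the claim.

*Step 2: the first $\nu-1$ centres.* Let $U$ be spanned by the leading $\lceil\kappa\nu\rceil$ right singular vectors of $\Phi$. Here $\kappa>0$ is fixed so small that $\dim U\le\min\{ck^d,\dim\Pi_s-\nu\}$. Lemma 3.3 gives $q\in\Pi_s$ that vanishes at $z_1,\dots,z_{\nu-1}$ and satisfies $[q]\le C^k$ and $\|\Phi q\|_S\ge C^{-k}$. Define
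$$v=\frac{\Phi q}{\|\Phi q\|_S},\qquad f=J^*(\beta v),\qquad e_1=(I-P_{\nu-1})\mathbf 1,\qquad e_2=(I-P_{\nu-1})f.$$

Since $P_{\nu-1}(Wq)=0$, we have $\langle e_2,Wq\rangle=\langle f,Wq\rangle=\|\Phi q\|_S$. By (2.6), this gives $\|e_2\|\ge\alpha^{(b+\varepsilon)/2+o(1)}$. Also $\|e_2\|^2=\langle e_2,\beta v\rangle_S\le C\|e_2\|_Q$. Together with the second relation in (4.1), we obtain
$$\|e_1\|_Q\ge\alpha^{b/2+o(1)},\qquad\|e_2\|_Q\ge\alpha^{b+\varepsilon+o(1)}.$$
The norms $\|e_1\|$ and $\|e_2\|$ are bounded. So for $m=\lceil6bk\rceil$, the Taylor remainders of degree $m$ in (2.8) are at most $\alpha^{3b+o(1)}$. Applying (2.5) to $T_me_1$ and $T_me_2$ yields
$$\|e_1e_2\|_Q\ge\alpha^{3b/2+\varepsilon+o(1)}.\tag{5.5}$$

*Step 3: the last centre.* Put $\lambda=\langle e_1,f\rangle$ and $h(x)=\|(I-P_{\nu-1})\mathsf K(\cdot,x)\|^2$. Then $h=\sum_iu_i^2$ for any orthonormal basis $(u_i)$ of $\ker P_{\nu-1}$, and $\|h\|_Q\le\alpha^{b+o(1)}$ by (3.1). One Gram–Schmidt step gives
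$$\langle\beta e,v\rangle_S=\langle e,f\rangle=\lambda-\frac{e_1(z_\nu)e_2(z_\nu)}{h(z_\nu)}=\frac{\Psi(z_\nu)}{h(z_\nu)},\qquad\Psi=\lambda h-e_1e_2.\tag{5.6}$$

Let $d\ge2$. To exclude cancellation in $\Psi$, choose a unit vector $\xi$ with $\partial_\xi e_1(z_1)=0$. Both $e_1$ and $e_2$ vanish at $z_1$, so $\partial_\xi^2\Psi(z_1)=\lambda\,\partial_\xi^2h(z_1)$.

Take $\ell_1$ from Lemma 3.4(b) for $\nu-1$ centres, and set $u(x)=W(x)\ell_1(x)\,\xi\cdot(x-z_1)$. This function lies in $\ker P_{\nu-1}$. Hence $h\ge u^2/\|u\|^2$ on $\mathbb R^d$, with equality at $z_1$. The parameter in Lemma 3.4 is arbitrary, so (2.6) gives
$$\partial_\xi^2h(z_1)\ge2W(z_1)^2/\|u\|^2\ge\alpha^{b+o(1)}.$$
It follows that $|\lambda|\,\|h\|_Q\le\alpha^{o(1)}\|\Psi\|_{C^2(Q)}$. Since $e_1e_2=\lambda h-\Psi$, inequality (5.5) implies
$$\|\Psi\|_{C^2(Q)}\ge\alpha^{3b/2+\varepsilon+o(1)}.$$
By (2.8) and the equivalence of polynomial norms, $\|T_m\Psi\|_Q$ satisfies the same lower bound.

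The function $\Psi$ does not depend on $z_\nu$. Apply (2.4) to $T_m\Psi$ with $t=1/\log k$, for which $t\to0$ and $t^m=\alpha^{o(1)}$. We get $|\Psi(z_\nu)|\ge\alpha^{3b/2+\varepsilon+o(1)}$. As $v$ is a unit vector in the range of $E$, (5.6) proves (5.4).

For $d=1$, apply the last argument to $e_1e_2$ in place of $\Psi$. By (5.6), the numbers $\langle\beta e,v\rangle_S$ and $\lambda=\langle\beta e_1,v\rangle_S$ then differ by at least $\alpha^{b/2+\varepsilon+o(1)}$. So (5.4) holds for $\nu$ or for $\nu-1$.

*Step 4: passage to $\omega$.* Let $\psi(t)=t/(t+\alpha)^2$, so that $tg_\alpha(t)^2\ge\psi(t)$. Since $\|JJ^*-BB^*\|=\Delta^2$, the resolvent identity gives $\|\psi(JJ^*)-\psi(BB^*)\|\le3\Delta^2/\alpha^2$. On the interval defining $E$ we have $\psi\ge\alpha^{-1+2\varepsilon}/4$. Therefore
$$\|\omega\|^2\ge\tfrac14\alpha^{-1+2\varepsilon}\|E(\beta e)\|_S^2-C\Delta^4/\alpha^2\ge\alpha^{b-1+4\varepsilon+o(1)}-\alpha^{2(b-1)+o(1)}.$$
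The first term dominates, and $\varepsilon$ is arbitrarily small. □

*Proof of Theorem 5.1.* Since $b>1$, we may work on the event $\Delta\le\sqrt\alpha$. Put
$$R=\alpha(L_S+\alpha I)^{-1},\qquad R_\nu=\alpha(B^*B+\alpha I)^{-1},\qquad\hat R=\alpha(P\hat L_SP+\alpha I)^{-1}.$$
We have
$$R_\nu-R=\alpha^{-1}R_\nu\big[B^*(J-B)+(J-B)^*J\big]R.$$
Here $\|R_\nu B^*\|\le\sqrt\alpha/2$, $\|JR\|\le\sqrt\alpha/2$ and $\|JRJ^*\|\le\alpha$. Hence $\|R_\nu-R\|\le\Delta/\sqrt\alpha$ and $\|(R_\nu-R)J^*\|\le2\Delta$. Using $RJ^*=J^*\alpha(JJ^*+\alpha I)^{-1}$, we get
$$\|R_\nu^2-R^2\|\le2\Delta/\sqrt\alpha,\qquad\|(R_\nu^2-R^2)J^*\|\le4\Delta.\tag{5.7}$$

Let $\bar\beta=g_\alpha(B^*B)PL_TP\mathbf 1$ be the population version of (2.2). From $L_T\mathbf 1=L_S\beta$ we obtain
$$\beta-\bar\beta=R_\nu^2\beta-g_\alpha(B^*B)B^*J(I-P)\beta+\omega.\tag{5.8}$$
The middle term has norm at most $\Delta\|(I-P)\beta\|/\sqrt\alpha$. In particular, $\|\bar\beta\|\le C$.

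Next we bound the sampling error. Since $\hat R-R_\nu=\alpha^{-1}\hat RP(L_S-\hat L_S)PR_\nu$, relations (2.1) and (5.2) give, uniformly in $y$,
$$\|(\hat R^i-R_\nu^i)y\|\le O_P(\alpha^r)\|R_\nu y\|,\qquad i=1,2.\tag{5.9}$$
Take $y=\alpha^{-1}PL_TP\mathbf 1$. Then $\bar\beta=(R_\nu+R_\nu^2)y$, so $\|R_\nu y\|\le\|\bar\beta\|\le C$. Replacing $L_T$ by $\hat L_T$ costs a further $O_P(\alpha^r)$, because $g_\alpha\le2/\alpha$. Thus $\|\tilde\beta-\bar\beta\|=O_P(\alpha^r)$.

Combining this with (5.7), (5.8) and $\|R^2L_S^r\|\le\alpha^r$, we arrive at
$$\beta-\tilde\beta=aR^2\mathbf 1+O_P\big(\alpha^r+\Delta/\sqrt\alpha\big)\quad\text{in }\mathcal H_{\mathsf K}.\tag{5.10}$$

(a) The remainder in (5.10) is bounded by a positive power of $\alpha$. For $0<\varepsilon<1$,
$$(1+\alpha^\varepsilon)^{-4}F(\alpha^{1+\varepsilon})\le\|R^2\mathbf 1\|^2=\int(1+t/\alpha)^{-4}\,dF(t)\le F(\alpha^{1-\varepsilon})+\alpha^{4\varepsilon}.$$
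By (4.2), letting $\varepsilon\to0$ gives $\|R^2\mathbf 1\|^2\sim c_dp(\alpha)^{-d/2}$.

(b) This follows from (5.3) and (5.10).

(c) Since $a=0$ and $r\ge1/2$, the function $\beta$ lies in the range of $J^*$. Hence $\|(I-P)\beta\|\le C\Delta$. By (5.8) and the second bound in (5.7),
$$\beta-\tilde\beta=\omega+O_P(\alpha^r+\Delta).\tag{5.11}$$
As $(b-1)/2<\min\{r,b/2\}$, Lemma 5.2 shows that $\omega$ dominates.

(d) By (5.7) and (5.9), $w=\hat R^2\mathbf 1=R^2\mathbf 1+O_P(\alpha^r)$. So (5.10) becomes
$$\tilde\beta=\beta-aw+O_P(\alpha^r)=a(\mathbf 1-w)+L_S^r\mu+O_P(\alpha^r).$$
Moreover, $\langle w,L_S^r\mu\rangle=\langle\mathbf 1,R^2L_S^r\mu\rangle+O_P(\alpha^r)=O_P(\alpha^r)$. Consequently,
$$\langle w,\tilde\beta\rangle=a\langle w,\mathbf 1-w\rangle+O_P(\alpha^r).$$

It remains to bound the denominator from below. We may assume $\varepsilon<r$. Restricting the spectral integral to $(\alpha,\alpha^{1-\varepsilon/3}]$ and using (4.2), we get for small $\alpha$
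$$\langle R^2\mathbf 1,\mathbf 1-R^2\mathbf 1\rangle\ge\tfrac3{16}\,\alpha^{2\varepsilon/3}\big(F(\alpha^{1-\varepsilon/3})-F(\alpha)\big)\ge2\alpha^{\varepsilon}.$$
Hence $\langle w,\mathbf 1-w\rangle\ge\alpha^\varepsilon$ with probability tending to one. The coefficient of $w$ in $\beta^\sharp$ is therefore $a+O_P(\alpha^{r-\varepsilon})$. Since $\|w\|\le1$, this proves (d). □

**Remark 5.1.** Theorem 4.1 of [10] asserts the rate $\alpha^r$ when $a=0$ and $\Delta_{S,\nu},\Delta_{T,\nu}\le\alpha^r$. By (5.3), this condition is met whenever $b>2r$. Part (c) shows that the asserted rate fails for $2r<b<2r+1$. For example, take $\beta$ proportional to the positive function $L_S\mathbf 1$, with $r=1$, $M=N$ and $b$ slightly above $2$. The error then decays roughly like $N^{-1/8}$ rather than $N^{-1/4}$. The cause is the representation $\mathbf 1=L_T\mu_{\mathbf 1}$, which Corollary 4.3 excludes.

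For $a=0$ there are two repairs. One can require $\Delta_{S,\nu}\le\alpha^{r+1/2}$, which asymptotically multiplies the necessary number of centres by $(1+1/(2r))^d$. Alternatively, one can replace $P_\nu\mathbf 1$ by $\mathbf 1$ in (2.2). Then $\omega$ disappears from (5.11), and the original condition suffices.

## 6 Conclusions

Adding 1 to the Gaussian kernel puts the constant into the space, but only with logarithmic smoothness. Random Nyström subspaces approach it at the rate $\nu^{-1/4}$, with a coefficient that depends only on the dimension. As a result, the estimator (2.2) converges logarithmically when there is no shift. For smooth derivatives, its critical subsample size is $((2r+1)p(\alpha))^d/d!$. Above this size, a rank-one correction gives the power rate on the whole class (5.1), up to an arbitrarily small loss in the exponent.

These results are asymptotic. The error statements concern the norm of $\mathcal H_{\mathsf K}$, through which the weights enter the analysis in [10], and they do not imply slow convergence in $L_2$. We have not treated the boundary case $b=2r+1$. For $d=1$, the lower bound in Theorem 5.1(c) is proved only for one of two consecutive subsample sizes.

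## References

1. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR-Izv. **7**, 345–356 (1973)
2. Della Vecchia, A., Filipović, D., Schneider, P.: Kernel density machines. arXiv:2504.21419
3. Della Vecchia, A., Mavakala Watusadisi, A., De Vito, E., Rosasco, L.: Computational efficiency under covariate shift in kernel ridge regression. arXiv:2505.14083
4. Dette, H., Zhigljavsky, A.: Reproducing kernel Hilbert spaces, polynomials, and the classical moment problem. SIAM/ASA J. Uncertain. Quantif. **9**, 1589–1614 (2021)
5. Driscoll, T.A., Fornberg, B.: Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl. **43**, 413–422 (2002)
6. Gizewski, E.R., Mayer, L., Moser, B.A., Nguyen, D.H., Pereverzyev Jr., S., Pereverzyev, S.V., Shepeleva, N., Zellinger, W.: On a regularization of unsupervised domain adaptation in RKHS. Appl. Comput. Harmon. Anal. **57**, 201–227 (2022)
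7. Karvonen, T.: Small sample spaces for Gaussian processes. Bernoulli **29**, 875–900 (2023)
8. Karvonen, T., Oates, C.J.: Why not to use the Gaussian kernel. arXiv:2608.26974
9. Mathé, P., Hofmann, B.: How general are general source conditions? Inverse Problems **24**, 015009 (2008)
10. Myleiko, H., Solodky, S.: On learning rates for regularized Nyström subsampling in unsupervised domain adaptation. J. Appl. Numer. Anal. **1**, 58–71 (2023)
11. Myleiko, H., Solodky, S., Semenov, V.: Convergence analysis of Nyström subsampling in covariate shift adaptation for misspecified case. arXiv:2606.22259
12. Nguyen, D.H., Zellinger, W., Pereverzyev, S.: On regularized Radon–Nikodym differentiation. arXiv:2308.07887
13. Rudi, A., Camoriano, R., Rosasco, L.: Less is more: Nyström computational regularization. Adv. Neural Inf. Process. Syst. **28** (2015)
14. Steinwart, I., Hush, D., Scovel, C.: An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory **52**, 4635–4643 (2006)
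15. Tao, T., Vu, V.: On random $\pm1$ matrices: singularity and determinant. Random Structures Algorithms **28**, 1–23 (2006)
16. Wendland, H.: Scattered Data Approximation. Cambridge University Press (2005)
17. Xu, W., Stein, M.L.: Maximum likelihood estimation for a smooth Gaussian random field model. SIAM/ASA J. Uncertain. Quantif. **5**, 138–175 (2017)
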